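\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{enumitem}
\usepackage[plain]{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rk}{rk}
\newcommand{\maxRegret}{\mathrm{maxRegret}}
\newcommand{\OMV}{\mathrm{OMV}}
\newcommand{\Down}{\textsc{Down}}
\newcommand{\Up}{\textsc{Up}}

\title{Tight Deterministic Bounds for Minimizing the Maximum Cost\\
When Locating a Facility under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facility is to be placed on a segment of length $B$ for $n\geq 2$ agents, each of whom knows only
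an interval of length at most $\delta$ that contains her preferred location. Menon and Larson
introduced this model and measured a mechanism by how far its maximum regret can exceed the optimal
minimax value. For the maximum cost objective, they placed the best error of a deterministic minimax
dominant mechanism between $\frac B4$ and $\frac B4+\frac{3\delta}{8}$ when
$\delta\le\frac{2B}{3}$. We determine this error exactly, for every $n\geq 2$ and every
$\delta\in(0,B]$. It is $\frac B4+\min\{\frac{\delta}{16},\frac{B}{36}\}$ for two agents, and it
decreases strictly with $n$ to the limit $\frac B4+\min\{\frac{\delta}{32},\frac{B}{76}\}$. The lower
bound assumes neither anonymity nor a finite range, while the matching mechanism has both properties.
In particular, any positive inaccuracy has a price, but the price stops growing before $\delta$
reaches $\frac B2$, and a designer who knows nothing about $\delta$ can guarantee an error of at most
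$\frac{5B}{18}$.
\end{abstract}

\section{Introduction}

In the facility location problem, a designer chooses a point $p$ on a segment of length $B$ on behalf
of a set $[n]=\{1,\dots,n\}$ of agents, and may not use payments. An agent who prefers the location
$\ell$ incurs the cost $|p-\ell|$. This paper is about the egalitarian objective, which is to keep the
largest of these costs small. If the agents know their preferred locations, the deterministic problem
is fully understood: a strategyproof mechanism can stay within $\frac B4$ of the optimal maximum cost,
and no better guarantee is possible \cite{GT17}.

Menon and Larson \cite{ML19} asked what remains possible when the agents are only partially informed.
Think of a committee that must fix the date of next year's meeting, and whose members can each name a
stretch of weeks that will contain their best date, but not the date itself. In their model, agent $i$
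knows only an interval $[a_i,b_i]$, of length at most $\delta$, in which her preferred location lies.
An outcome is judged by its maximum regret over all the location profiles consistent with these
intervals. The \emph{error} of a mechanism is the largest amount by which its maximum regret can exceed
that of the best outcome.

Menon and Larson showed that no deterministic mechanism beats a constant one if an agent's report must
be optimal for every point of her interval. They therefore turned to \emph{minimax dominance}, under
which a truthful report must minimize the agent's own maximum regret, whatever the others report. For
the maximum cost and $\delta\le\frac{2B}3$, they gave a minimax dominant mechanism with error at most
$\frac B4+\frac{3\delta}{8}$. Their only lower bound was the $\frac B4$ inherited from fully informed
agents, and they raised the question of improving it. It was thus open whether partial information
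costs anything at all for this objective.

We close the gap for all values of the parameters. For $n\geq2$, let
\begin{equation}\label{eq:e}
\theta_n=\begin{cases}2\cdot 3^{-(n-2)/2}& n\text{ even},\\ 3^{-(n-3)/2}& n\text{ odd},\end{cases}
\qquad\qquad
e_n(\delta)=\min\left\{\frac{\delta}{32-8\theta_n},\ \frac{B}{76-20\theta_n}\right\}.
\end{equation}
The sequence $\theta_n$ is $2,1,\frac23,\frac13,\frac29,\dots$. The two terms of the minimum agree when
$\delta$ equals
\[
\delta_n=\frac{8-2\theta_n}{19-5\theta_n}\,B\ \le\ \frac{4B}{9}.
\]

\begin{theorem}\label{thm:main}
Let $n\geq 2$ and $\delta\in(0,B]$. For the maximum cost objective, the smallest error of a
deterministic minimax dominant mechanism is exactly $\frac B4+e_n(\delta)$. It is attained by an
anonymous mechanism with a finite range, which depends on $\delta$ only through
$\min\{\delta,\delta_n\}$.
\end{theorem}

The upper bound is Theorem~\ref{thm:ub} and the lower bound is Theorem~\ref{thm:lb}.
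Table~\ref{tab} compares them with the earlier bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Agents & Earlier lower bound & Earlier upper bound & Exact value & $\delta_n$\\[-6pt]
 & \cite[Thm.~15]{GT17} & \cite[Thm.~10]{ML19} & [Thm.~\ref{thm:main}] & \\ \hline
$n=2$ & $\frac B4$ & $\frac B4+\frac{3\delta}8$ & $\frac B4+\min\{\frac{\delta}{16},\frac B{36}\}$ & $\frac{4B}9$\\
$n=3$ & $\frac B4$ & $\frac B4+\frac{3\delta}8$ & $\frac B4+\min\{\frac{\delta}{24},\frac B{56}\}$ & $\frac{3B}7$\\
$n=4$ & $\frac B4$ & $\frac B4+\frac{3\delta}8$ & $\frac B4+\min\{\frac{3\delta}{80},\frac{3B}{188}\}$ & $\frac{20B}{47}$\\
$n\to\infty$ & $\frac B4$ & $\frac B4+\frac{3\delta}8$ & $\frac B4+\min\{\frac{\delta}{32},\frac B{76}\}$ & $\frac{8B}{19}$\\ \hline
\end{tabular}
\caption{Optimal error of deterministic minimax dominant mechanisms for the maximum cost. The earlier
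upper bound is for $\delta\le\frac{2B}3$, at which point it reaches the trivial bound $\frac B2$.}
\label{tab}
\end{table}

\subsection{Some Q \& A}

\noindent\textbf{Why do more agents help?} With exact reports they cannot, because a mechanism for
$n+1$ agents yields one for $n$ agents by duplicating a report \cite[Observation~2]{GT17}. Under partial
information the situation is different. A mechanism with a small error needs its possible outcomes to be
closely spaced near the centre of the segment. The main step of our lower bound
(Lemma~\ref{lem:count}) shows that incentives allow at most $n-1$ outcomes there. Each new agent thus
gives the designer one more central point.

\medskip
\noindent\textbf{Why does the error stop growing with $\delta$?} The decisive report is an interval
that starts slightly to one side of the centre and extends outwards. At $\delta=\delta_n$ it reaches the
end of the segment. Still longer intervals do create a new obstacle, since an agent may now be uncertain
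on both sides of the centre at once. We show that moving the outcome by one grid point, at suitably
chosen profiles, removes this obstacle without increasing the error.

\medskip
\noindent\textbf{What if the designer does not know $\delta$?} She can run our mechanism with
$\delta=B$. It is then minimax dominant for intervals of any length, and its error is at most
$\frac B4+\frac{B}{76-20\theta_n}$. This is $\frac{5B}{18}$ for $n=2$ and decreases to
$\frac{5B}{19}$. If the true $\delta$ is at least $\delta_n$, knowing it would not have improved her
guarantee.

\subsection{Related work}

The relevant literature falls into two groups, one on agents with imprecise preferences and one on
locating a facility for fully informed agents.

\textbf{Mechanisms for partially informed agents.} The closest work is that of Menon and Larson
\cite{ML19}, whose bounds were, to our knowledge, the best available for our problem. We take from them
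the model, the solution concept, and the plan of rounding reports to a grid before taking a median. Our
lower bound also uses an idea from their proof that anonymous minimax dominant mechanisms are not onto:
an exact agent can change what an uncertain agent prefers by cutting off some of her options. Their model
builds on the work of Chiesa, Micali, and Zhu \cite{CMZ12,CMZ15} on bidders who know only a set of
possible valuations. Hyafil and Boutilier \cite{HB07} had earlier used minimax regret to design
mechanisms from partially revealed types. Both of those lines of work allow payments.

Interval reports also appear in voting with single-plateaued preferences \cite{Ber98,Led25}, where an
interval lists alternatives that the voter likes equally. In the present model an agent's ranking of two
outcomes depends on which other outcomes she could have obtained, so those results do not apply.

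\textbf{Facility location with exact reports.} Medians with fixed ``phantom'' votes go back to Moulin
\cite{Mou80}, and distinct phantoms have been used for approximation by, for example, Caragiannis,
Procaccia, and Shah \cite{CPS16}. Procaccia and Tennenholtz \cite{PT13} began the study of approximately
optimal strategyproof location, and Golomb and Tzamos \cite{GT17} treated additive error. The first step
of our Lemma~\ref{lem:zone} is their lower bound argument. We analyze mechanisms through option sets,
as in Barber\`a and Peleg \cite{BP90}. For exact reports, the structural facts in
Lemmas~\ref{lem:basic}--\ref{lem:coalition} are familiar from the characterizations in
\cite{BJ83,BJ94,MM11}. We need them when many agents report intervals, and we prove them directly.

\section{Preliminaries}\label{sec:prelims}

To make use of symmetry, we put $h=\frac B2$ and take the segment to be $[-h,h]$. Throughout, $n\geq2$
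and $\delta\in(0,B]$, and we write $\theta$ for $\theta_n$, so that $0<\theta\le2$. In a
\emph{$\delta$-uncertain-facility-location-game}, the \emph{candidate locations} of agent $i$ may be any
interval $K_i=[a_i,b_i]\subseteq[-h,h]$ with $b_i-a_i\le\delta$. An interval $[x,x]$ is called
\emph{exact} and is identified with the point $x$. We write $\mathbf K=(K_1,\dots,K_n)$ for a profile,
and $(x_S,\mathbf K_{-S})$ for the profile obtained when all the agents in $S$ switch to the point $x$.
The median of an odd number of values is denoted by $\med$.

\subsection{Mechanisms, minimax dominance, and implementation}

A (deterministic, direct) mechanism $F$ maps each profile to a point of $[-h,h]$. It is
\emph{anonymous} if permuting the reports does not affect the outcome. The \emph{menu} of agent $i$
against $\mathbf K_{-i}$ is the set of outcomes $F(K_i',\mathbf K_{-i})$ over all her possible reports
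$K_i'$. An agent with candidate locations $K$ and menu $O$ has, at the outcome $p\in O$, the maximum
regret
\[
\reg(p)=\max_{\ell\in K}\big(|\ell-p|-d(\ell,O)\big),
\qquad\text{where } d(\ell,O)=\inf_{q\in O}|\ell-q|.
\]
We call $p$ a \emph{best point} of $O$ for $K$ if it minimizes $\reg$ over $O$.

\begin{definition}[minimax dominance \cite{ML19}]
A mechanism $F$ is minimax dominant if, for every profile $\mathbf K$ and agent $i$, the outcome
$F(\mathbf K)$ is a best point for $K_i$ of the menu of $i$ against $\mathbf K_{-i}$.
\end{definition}

\textbf{Remark:} In \cite{ML19} regret is measured against mixed strategies. This gives the same
quantity, as a lottery over $O$ has expected distance at least $d(\ell,O)$ from $\ell$. Nothing is lost
by considering only direct mechanisms, and a mechanism remains minimax dominant when $\delta$ is
decreased (Claim~\ref{clm:rev} in Appendix~\ref{app}).

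\medskip
For the designer, $\maxRegret(p,\mathbf K)$ is the largest amount, over the location profiles in
$K_1\times\dots\times K_n$, by which the maximum cost of $p$ exceeds the optimal maximum cost. The
minimum of this over $p$ is the optimal minimax value $\OMV_{MC}(\mathbf K)$.

\begin{definition}[error]
The error of $F$ is
$\err(F)=\sup_{\mathbf K}\big(\maxRegret(F(\mathbf K),\mathbf K)-\OMV_{MC}(\mathbf K)\big)$.
\end{definition}

In the language of \cite{ML19}, a minimax dominant $F$ implements $\alpha$-$\OMV_{MC}$ when
$\err(F)\le\alpha$. Let $L_1,L_n$ be the smallest and largest of the $a_i$, and $R_1,R_n$ the smallest
and largest of the $b_i$. We will only use the error through the following formula
(Claim~\ref{clm:opt}):
\begin{equation}\label{eq:opt}
\maxRegret(p,\mathbf K)-\OMV_{MC}(\mathbf K)=|p-p_{opt}|,
\qquad p_{opt}=\frac{L_1+R_1+L_n+R_n}{4}.
\end{equation}

\section{Implementing the maximum cost objective}\label{sec:ub}

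This section constructs the optimal mechanism. We begin with its range, and with a description of the
points of this range that an uncertain agent finds best. Put $\hat\delta=\min\{\delta,\delta_n\}$ and
$e=e_n(\delta)$. By \eqref{eq:e},
\begin{equation}\label{eq:scale}
\hat\delta=(32-8\theta)e\qquad\text{and}\qquad h\geq(38-10\theta)e,
\end{equation}
and the inequality is an equality when $\delta\geq\delta_n$.

\subsection{The grid and its properties}

The grid consists of points $g_{n-J}<\dots<g_J$ that satisfy $g_{n-j}=-g_j$. Its $n-1$ central points
$g_1,\dots,g_{n-1}$ are determined by this symmetry and by
\[
g_j=(3^{j-1}\theta-2)\,e\qquad\text{for }1\le j\le n/2 .
\]
They lie in $[-2e,2e]$, and $g_{n-1}=(2-\theta)e$. For even $n$ the middle point is $0$, and for odd $n$
the two middle points are $\pm e$. Next, we set
\[
g_n=3g_{n-1}+4e=(10-3\theta)e,\qquad g_{n+1}=3g_n+4e=(34-9\theta)e .
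\]
By \eqref{eq:scale}, $\hat\delta\le g_{n+1}\le h$. Finally, as long as the last point $g_j$ is less than
$\frac h2$, we append $g_{j+1}=2g_j$. This ends at an index $J\geq n+1$ with $g_J\in[\frac h2,h]$. Let
$\mu_j=\frac{g_{j-1}+g_j}2$ denote the midpoints between consecutive grid points.

\begin{lemma}\label{lem:grid}
The grid has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $\frac12\mu_{j+1}\le g_j+e$ for $1\le j<J$.
\item $\mu_{j+1}-\mu_j\geq\hat\delta/2$ for every $j$ with $n-J<j<J$ and $j\notin\{1,\dots,n-1\}$.
\item If $\delta\geq\delta_n$, then $J=n+1$, $2\mu_{n+1}=\mu_n+h$, and $2\mu_0=\mu_1-h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) says that $g_{j+1}\le 3g_j+4e$. This holds with equality for $1\le j<n/2$ and for
$j\in\{n-1,n\}$. For the other indices, $g_j\geq0$ and $g_{j+1}\le\max\{2e,2g_j\}$.

For (b), we have $\mu_n=(6-2\theta)e$ and $\mu_{n+1}=(22-6\theta)e$, which differ by $\hat\delta/2$. For
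$j>n$, $\mu_{j+1}-\mu_j=\frac12(2g_j-g_{j-1})\geq\frac12g_j\geq\hat\delta/2$. The indices $j\le0$
follow by symmetry.

In (c), $h=(38-10\theta)e$. Hence $g_{n+1}\geq\frac h2$ and $2\mu_{n+1}=(44-12\theta)e=\mu_n+h$. The
last identity is the reflection of this one.
\end{proof}

The \emph{vote} $v$ of a report $K=[a,b]$ is the index of the grid point nearest to $\frac{a+b}2$, with
ties broken by any fixed rule. We say that $K$ \emph{straddles} an index $j$, where $n-J<j<J$, if
$a<\mu_j$ and $b>\mu_{j+1}$. In that case $a<\frac{a+b}2<b$, so $K$ also straddles every index strictly
between $j$ and $v$. Consequently, the vote and the straddled indices together form an interval of
integers. We denote its ends by $v^-$ and $v^+$, so that $v^-\le v\le v^+$.

\begin{lemma}\label{lem:choice}
Let $K$ be a report and let $O=\{g_k,g_{k+1},\dots,g_m\}$. In each of the following situations, $g_j$
is a best point of $O$ for $K$.
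\begin{enumerate}[label=(\alph*),nosep]
\item $K$ straddles no index strictly between $k$ and $m$, except possibly $v$, and $j=\med(k,v,m)$.
\item For some $t$ we have $t-1\le k\le t\le m\le t+1$, and $j$ is chosen as follows: $j=k$ if $v^+<t$,
$j=m$ if $v^->t$, and $j=t$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=[a,b]$. For $k<s\le m$, put
\[
\lambda_s=\med\big(0,\ 2(\mu_s-a),\ g_s-g_{s-1}\big),\qquad
\rho_s=\med\big(0,\ 2(b-\mu_s),\ g_s-g_{s-1}\big).
\]
These are the positive parts of $|a-g_s|-|a-g_{s-1}|$ and of $|b-g_{s-1}|-|b-g_s|$, respectively. The
loss from $g_j$ relative to a point on its left is greatest at the location $a$. It telescopes into the
differences $|a-g_s|-|a-g_{s-1}|$, which are positive exactly when $\mu_s>a$. The points on its right
are treated in the same way using $b$. Therefore, for every $g_j\in O$,
\[
\reg(g_j)=\max\{\Lambda_j,P_j\},\qquad\text{where }
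\Lambda_j=\sum_{k<s\le j}\lambda_s\ \text{ and }\ P_j=\sum_{j<s\le m}\rho_s .
\]
It follows that $g_j$ is a best point whenever
\begin{equation}\label{eq:suff}
(j=k\ \text{ or }\ \Lambda_j\le\rho_j)\qquad\text{and}\qquad(j=m\ \text{ or }\ P_j\le\lambda_{j+1}).
\end{equation}
Indeed, a point of $O$ to the left of $g_j$ then has maximum regret at least
$\rho_j+P_j\geq\Lambda_j+P_j\geq\reg(g_j)$, and similarly on the right.

For (a), note that $\lambda_s\le\rho_s$ when $s\le v$, and $\lambda_s\geq\rho_s$ when $s>v$. Suppose
that $j>k$, so that $j\le v$. If $\lambda_s>0$ for some $k<s<j$, then
$\rho_{s+1}\geq\lambda_{s+1}>0$. This means that $K$ straddles $s\neq v$, which we have excluded. Hence
$\Lambda_j=\lambda_j\le\rho_j$. The second half of \eqref{eq:suff} is symmetric.

For (b), suppose first that $K$ does not straddle $t$. Then either $t=v$ or $t\notin[v^-,v^+]$, and in
both cases (a) applies and gives the stated $j$. If $K$ straddles $t$, then $j=t$ and $a<g_t<b$. So if
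$k<t$ then $\rho_t=g_t-g_{t-1}\geq\lambda_t=\Lambda_t$, and if $t<m$ then
$\lambda_{t+1}=g_{t+1}-g_t\geq\rho_{t+1}=P_t$. Thus \eqref{eq:suff} holds.
\end{proof}

\subsection{An anonymous and minimax dominant mechanism}

Algorithm~\ref{alg} takes the median of the votes together with one phantom vote at each central point.
We will see that this alone suffices when $\delta\le\delta_n$. It does not suffice when $\delta=B$. An
agent with candidate locations $[-h,h]$ would have to receive $g_0$ when all the others report $-h$, and
$g_n$ when they all report $h$, and no single vote achieves both. The two corrections in the algorithm
deal with such agents. The listing condition in each is the one that defines parking functions
\cite{KW66}, and it can be checked by sorting.

\begin{algorithm}[tb]
\centering
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{Input:} the parameter $\hat\delta$ and the reports $K_1,\dots,K_n$\\
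\textbf{Output:} a grid point
\begin{enumerate}[label=\arabic*:,itemsep=2pt,topsep=4pt]
\item Compute $v_i^-\le v_i\le v_i^+$ for each agent $i$.
\item Let $t=\med(v_1,\dots,v_n,1,2,\dots,n-1)$. Call $t$ the \emph{base index}.
\item Say that \Down\ holds if $1\le t\le n$ and
 \begin{itemize}[nosep]
 \item the set $W=\{i: v_i\geq t\}$ has exactly $t$ members,
 \item every $i\notin W$ has $v_i^+<t$, and
 \item $W$ can be listed so that, for each $s$, its $s$-th member has $v^-<s$.
 \end{itemize}
\item Say that \Up\ holds if $0\le t\le n-1$ and
 \begin{itemize}[nosep]
 \item the set $W'=\{i: v_i\le t\}$ has exactly $n-t$ members,
 \item every $i\notin W'$ has $v_i^->t$, and
 \item $W'$ can be listed so that, for each $s$, its $s$-th member has $v^+>n-s$.
 \end{itemize}
\item Return $g_{t-1}$ if \Down\ holds, $g_{t+1}$ if \Up\ holds, and $g_t$ otherwise.
\end{enumerate}
\end{minipage}}
\caption{The corrected-median mechanism}
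\label{alg}
\end{algorithm}

The following facts are immediate from the definitions:
\begin{align}
&t\geq j\text{ if and only if at least $\med(1,j,n)$ agents have }v_i\geq j; \label{eq:quota}\\
&\text{under \Down, all agents have $v_i^-<t$, and $n-t$ of them have $v_i^+<t$;} \label{eq:down}\\
&\text{under \Up, all agents have $v_i^+>t$, and $t$ of them have $v_i^->t$.} \label{eq:up}
\end{align}
As \Down\ requires $t\geq1$, the two corrections never hold together, so the mechanism is well defined.
Reflecting the segment sends each index $j$ to $n-j$ and exchanges \Down\ with \Up. Since the
tie-breaking rule is arbitrary, we may use this symmetry in the proofs.

\begin{lemma}\label{lem:md}
The corrected-median mechanism is minimax dominant.
\end{lemma}

\begin{proof}
Fix an agent $i$ and the reports of the others. Let $x\le y$ be the $(n-1)$-th and $n$-th smallest of
the $2n-2$ numbers formed by the other agents' votes and the phantoms $1,\dots,n-1$. The base index is
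$\med(x,v_i,y)$, and no phantom lies strictly between $x$ and $y$.

Suppose first that $\delta\le\delta_n$. If a report $[a,b]$ straddles an index
$j\notin\{1,\dots,n-1\}$, then Lemma~\ref{lem:grid}(b) gives
\[
\mu_j<b-\tfrac\delta2\le\tfrac{a+b}2\le a+\tfrac\delta2<\mu_{j+1},
\]
so its vote is $j$. Under \Down, the first member of $W$ would straddle $0$ while voting at least $1$.
Hence \Down\ never holds, and by symmetry neither does \Up. The menu of $i$ is therefore
$\{g_x,\dots,g_y\}$, and her outcome is a best point by Lemma~\ref{lem:choice}(a).

Now let $\delta>\delta_n$, so that the indices are $-1,\dots,n+1$. By Lemma~\ref{lem:grid}(c), a report
$[a,b]$ with vote $-1$ has $b\le2\mu_0+h=\mu_1$, and hence $v^+=-1$. Likewise, a report with vote $n+1$
has $v^-=n+1$. Since no phantom lies strictly between $x$ and $y$, the following cases are exhaustive.

\textbf{Case 1: $x=y$.} The base index is $t=x$ for every report of $i$. Suppose that \Down\ holds for
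some report of hers. The base index is $t\geq 1$ even if she votes $-1$, so by \eqref{eq:quota} at least
$t$ other agents vote $t$ or more. They must make up all of $W$. It follows that \Down\ holds for
exactly those reports of $i$ with $v_i^+<t$. Symmetrically, \Up\ holds either for none of her reports,
or for exactly those with $v_i^->t$. The exact report $g_t$ yields $g_t$. So her menu and her outcome
are as in Lemma~\ref{lem:choice}(b).

\textbf{Case 2: $(x,y)=(-1,1)$ or $(x,y)=(n-1,n+1)$.} By symmetry, take the first. All the other
agents vote $-1$ and so have $v^+=-1$. By \eqref{eq:up}, \Up\ never holds. \Down\ holds exactly when
$v_i^-\le0<v_i$. The outcome is thus $g_{-1}$ if $v_i=-1$ (equivalently, if $v_i^+<0$), $g_1$ if
$v_i^->0$, and $g_0$ otherwise. This is Lemma~\ref{lem:choice}(b) with $t=0$.

\textbf{Case 3: $y=x+1$.} There are three sub-cases.
\begin{enumerate}[label=\roman*)]
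\item \emph{The menu contains $g_{x-1}$.} Then \Down\ holds with base index $x$ for some report of $i$,
so $1\le x\le n$. If $x=n$, the others all vote $n+1$ and have $v^-=n+1$, contrary to \eqref{eq:down}.
Hence $x\le n-1$. As the vote of $i$ decides whether the base index reaches $x+1$, \eqref{eq:quota}
shows that exactly $x$ other agents vote $x+1$ or more. Call this set $V$. It must be the set $W$ in the
instance of \Down\ just mentioned. So $V$ can be listed with $v^-<s$ for its $s$-th member, and every
agent outside $V\cup\{i\}$ has $v^+<x$.

Now consider an arbitrary report of $i$, and let $t\in\{x,x+1\}$ be the base index. Exactly $t$ agents
vote $x+1$ or more, and one of them, the first member of $V$, has $v^-\le0$. So fewer than $t$ agents
have $v^->t$, and \Up\ fails by \eqref{eq:up}. If $v_i\le x$, then \Down\ holds exactly when $v_i^+<x$.
If $v_i\geq x+1$, then \Down\ holds exactly when $v_i^-\le x$: this is necessary by \eqref{eq:down}, and
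it is sufficient because $i$ can be listed after $V$. Altogether, the outcome is $g_{x-1}$ if $v_i^+<x$,
$g_{x+1}$ if $v_i^->x$, and $g_x$ otherwise. This is Lemma~\ref{lem:choice}(b) with $t=x$.

\item \emph{The menu contains $g_{y+1}$.} This is the reflection of the previous sub-case.

\item \emph{The menu is contained in $\{g_x,g_y\}$.} We may assume that it has both points. An
uncorrected outcome is a best point by Lemma~\ref{lem:choice}(a). If \Down\ moves the outcome from $g_y$
to $g_x$, then $v_i^-\le x<v_i$ by \eqref{eq:down}, and $g_x$ is a best point by
Lemma~\ref{lem:choice}(b) with $t=x$. The case of \Up\ is symmetric. \qedhere
\end{enumerate}
\end{proof}

With the incentives settled, we turn to the error.

\begin{theorem}\label{thm:ub}
For $n\geq2$ and $\delta\in(0,B]$, the corrected-median mechanism is anonymous and minimax dominant, has
a finite range, and has error at most $\frac B4+e_n(\delta)$ for the maximum cost.
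\end{theorem}

\begin{proof}
Given Lemma~\ref{lem:md}, only the error needs proof. Let $t$ be the base index and $g_j$ the outcome.
By \eqref{eq:opt} and symmetry, it suffices to show that $p_{opt}\le g_j+\frac h2+e$. This is clear if
$j=J$, because $g_J\geq\frac h2$. So let $j<J$.

If \Down\ holds, then every agent has $v_i^-\le j$ by \eqref{eq:down}. The index $v_i^-$ is either her
vote or straddled by her report, and either way $a_i\le\mu_{j+1}$. Thus
\begin{equation}\label{eq:Ln}
L_n\le\mu_{j+1}\quad\text{whenever \Down\ holds.}
\end{equation}

\textbf{Case 1: $j\geq1$.} If \Down\ holds, then $L_1+L_n\le2\mu_{j+1}$. If not, then $t\le j$, so some
agent votes at most $j$, and $L_1+R_1\le2\mu_{j+1}$. In both situations the remaining two terms of
$4p_{opt}$ are at most $h$ each. By Lemma~\ref{lem:grid}(a),
$p_{opt}\le\frac12\mu_{j+1}+\frac h2\le g_j+e+\frac h2$.

\textbf{Case 2: $j\le0$ and \Down\ fails.} Here $t\le j$, so by \eqref{eq:quota} every agent votes at
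most $j$, and $a_i+b_i\le2\mu_{j+1}$ for all $i$. Applying this to the agents who attain $R_n$ and $L_n$
bounds both $L_1+R_n$ and $L_n+R_1$ by $2\mu_{j+1}$. Hence $p_{opt}\le\mu_{j+1}\le g_j+\frac h2$, where
the last step uses $-h\le g_j<g_{j+1}\le0$.

\textbf{Case 3: $j\le0$ and \Down\ holds.} Then $t=1$ and $j=0$. Some agent lies outside $W$, so
$L_1+R_1\le2\mu_1<0$. Also $L_n<0$ by \eqref{eq:Ln}. Therefore $p_{opt}\le\frac h4$, while
$-g_0=(10-3\theta)e\le\frac h4+e$ by \eqref{eq:scale}.
\end{proof}

\section{A matching lower bound}\label{sec:lb}

We next show that no deterministic mechanism does better. The first subsection concerns all minimax
dominant mechanisms and makes no reference to the objective. The second adds the assumption that the
error is small.

\subsection{Properties of minimax dominant mechanisms}

Let $F$ be any minimax dominant mechanism, and let $A$ be its range, which may be infinite.

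\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item An agent who reports a point $x$ obtains a point of her menu nearest to $x$. Menus are closed, and
the reports $-h$ and $h$ yield their minimum and maximum.
\item An outcome $p$ is unchanged if any agent switches to the exact report $p$. It is also unchanged if
an agent with an exact report $x$ switches to a point between $x$ and $p$.
\item $F(y,\dots,y)$ is a point of $A$ nearest to $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an exact report $x$, we have $\reg(p)=|x-p|-d(x,O)$. This gives the first statement of (a), and the
rest follows by taking $x$ to be a limit point of the menu, or $\pm h$. In (b) the agent's menu stays the
same, and if her report changes at all then $p$ is the unique point of the menu nearest to the new
report. For (c), start from a profile with an arbitrary outcome $s\in A$ and switch the agents to $y$ one
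at a time. By (a), the distance from $y$ to the outcome never increases.
\end{proof}

In particular, switching a report to $h$ cannot lower the outcome, and switching it to $-h$ cannot raise
it. We refer to this as \emph{monotonicity}. The next lemma says that a menu never skips a point of the
range, even when the other agents report intervals.

\begin{lemma}\label{lem:interval}
The menu of any agent $i$ against any $\mathbf K_{-i}$ is
$A\cap[F(-h,\mathbf K_{-i}),F(h,\mathbf K_{-i})]$.
\end{lemma}

\begin{proof}
We use induction, for all agents at once, on the number of reports in $\mathbf K_{-i}$ that are not
exact. Suppose that the statement fails. Since the menu is closed, there are $p<s<q$ with $s\in A$ such
that the menu contains $p$ and $q$ but nothing in between. Call $(p,q)$ a \emph{hole}, and let
$\mu=\frac{p+q}2$. Agent $i$ obtains $p$ from any exact report in $[p,\mu)$, and $q$ from any exact
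report in $(\mu,q]$.

\textbf{Case 1: all the other reports are exact.} Choose $y\in(\frac{p+s}2,\mu)$, so that $y$ is closer
to $s$ than to $p$. We claim that the hole survives when an agent $j\ne i$ whose report is below $y$
switches to $y$. By Lemma~\ref{lem:basic}(b), every exact report of $i$ in $(\mu,q]$ still yields $q$.
So the new menu of $i$ contains $q$. It contains no point of $(p,q)$, since such a point would be closer
than $q$ to the reports just above $\mu$. If $i$ reports $p$, then $p$ is in the menu of $j$, so the
outcome after the switch lies in $[p,2y-p]\subseteq[p,q)$. It must therefore be $p$, which proves the
claim.

Switch all such agents to $y$, and let $i$ report $y$. The outcome is $p$. By
Lemma~\ref{lem:basic}(b), it remains $p$ as the agents above $y$ switch to $y$. Thus $F(y,\dots,y)=p$,
contradicting Lemma~\ref{lem:basic}(c).

\textbf{Case 2: some agent $j\ne i$ has a report $K_j$ that is not exact.} Fix the reports of the
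remaining agents, and let $G(\cdot,\cdot)$ be the outcome as a function of the reports of $i$ and $j$,
in that order. Put $\beta=G(h,-h)$ and $\gamma=G(-h,h)$.

We claim that $\beta\le p$. Otherwise, $s'=\min\{\beta,s\}$ lies in $A\cap(p,q)$. By monotonicity,
$G(-h,-h)\le p$. So, by induction, $s'$ is in the menu of $i$ when $j$ reports $-h$. For
$x\in(\frac{p+s'}2,\mu)$ we then have $G(x,-h)>p=G(x,K_j)$, contrary to monotonicity. Symmetrically,
$\gamma\geq q$.

By Lemma~\ref{lem:basic}(a), it follows that $G(x,-h)=\beta$ and $G(x,h)=\gamma$ for both $x=p$ and
$x=q$. By induction, agent $j$ has the same menu $A\cap[\beta,\gamma]$ in the two situations. She obtains
$p$ in one and $q$ in the other, so both are best points of this menu for $K_j$. However, $s$ is in the
menu too, and $|\ell-s|<\max\{|\ell-p|,|\ell-q|\}$ for every $\ell$. Taking for $\ell$ a location that
attains $\reg(s)$ gives $\reg(s)<\max\{\reg(p),\reg(q)\}$, a contradiction.
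\end{proof}

This determines the outcome when a group of agents reports a common point.

\begin{lemma}\label{lem:coalition}
Let $y\in[-h,h]$ have a unique nearest point $u$ in $A$. For every $S\subseteq[n]$ and every
$\mathbf K_{-S}$,
\[
F(y_S,\mathbf K_{-S})=\med\big(F((-h)_S,\mathbf K_{-S}),\ u,\ F(h_S,\mathbf K_{-S})\big).
\]
\end{lemma}

\begin{proof}
The case $S=\emptyset$ is trivial. For $|S|=1$, apply Lemmas~\ref{lem:basic}(a) and~\ref{lem:interval}.
If $u$ lies between the ends of the menu, then it is in the menu and is chosen. If $u$ is below the
minimum of the menu, then so is $y$, and the minimum is chosen. The remaining possibility is symmetric.

For larger $S$, let $\beta=F((-h)_S,\mathbf K_{-S})$ and $\gamma=F(h_S,\mathbf K_{-S})$, and pick
$j\in S$. By induction and monotonicity, when $S\setminus\{j\}$ reports $y$ the ends of the menu of $j$
are $\beta'=\med(\beta,u,z)$ and $\gamma'=\med(z',u,\gamma)$ for some $z,z'\in[\beta,\gamma]$. The
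outcome is $\med(\beta',u,\gamma')$. If $u\le\beta$, it equals $\beta'=\beta$. If $u\geq\gamma$, it
equals $\gamma'=\gamma$. Otherwise $\beta'\le u\le\gamma'$, and it equals $u$.
\end{proof}

The last lemma of this subsection expresses the reluctance of an uncertain agent to take an end of her
menu.

\begin{lemma}\label{lem:top}
Let $O$ be a closed menu whose maximum $p$ is a best point for $[a,b]$. Then there are no $s<s'<p$ in $O$
with $a<\frac{s+s'}2$. In particular, if $a\le\min O$, then $|O|\le2$. Symmetrically, if the minimum of
a closed menu $O$ is a best point for $[a,b]$ and $b\geq\max O$, then $|O|\le2$.
\end{lemma}

\begin{proof}
Given such $s$ and $s'$, we have $\reg(p)\geq(p-a)-|a-s|>p-s'$. At a location $\ell\le s'$, the outcome
$s'$ costs exactly $p-s'$ less than $p$. At a location $\ell>s'$, a nearest point of $O$ lies in
$[s',p]$, so $|\ell-s'|-d(\ell,O)\le p-s'$. Hence $\reg(s')<\reg(p)$, a contradiction.
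\end{proof}

\subsection{Mechanisms with a small error}

For the next three lemmas, let $F$ be minimax dominant with range $A$, and assume that
\begin{equation}\label{eq:assume}
\delta\le\delta_n,\qquad 0<e<\frac{\delta}{32-8\theta},\qquad \err(F)\le\frac h2+e .
\end{equation}
Here $e$ is a free parameter, no longer the one from Section~\ref{sec:ub}. Since
$\delta_n=\frac{32-8\theta}{38-10\theta}h$, these assumptions give
\begin{equation}\label{eq:room}
\delta>16e\qquad\text{and}\qquad(6-2\theta)e+\delta\le h .
\end{equation}
The reflection of $F$ about $0$ is also minimax dominant and satisfies \eqref{eq:assume}, so each
statement below has a mirror image.

We use the error bound in only one way. Suppose that every agent reports either $h$ or a fixed interval
$[a,b]$, and that both reports occur. Then $p_{opt}=\frac{a+b}4+\frac h2$, and so
\begin{equation}\label{eq:pull}
\text{the outcome is at least }\ \frac{a+b}4-e .
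\end{equation}

Let $Z=A\cap[-2e,2e]$ be the set of \emph{central} outcomes, and let $U=[-2e,\delta-2e]$. By
\eqref{eq:room}, $U$ is an admissible report and contains $Z$. When $[a,b]=U$, the bound in
\eqref{eq:pull} is $\frac\delta4-2e>2e$. For $S\subseteq[n]$, let $f(S)$ be the outcome when the agents
in $S$ report $h$ and the rest report $-h$. By monotonicity, $f$ is non-decreasing,
$f(\emptyset)=\min A$, and $f([n])=\max A$.

\begin{lemma}\label{lem:zone}
Assume \eqref{eq:assume}. Then $f(S)\in Z$ whenever $\emptyset\ne S\ne[n]$. The set $Z$ has a minimum
$c'$ and a maximum $c$, and $A$ has a smallest point $w$ above $c$. For every agent $i$,
\[
f(\{i\})=c',\qquad f([n]\setminus\{i\})=c,
\]
and the outcome is $w$ when $i$ reports $U$ and all the others report $h$.
\end{lemma}

\begin{proof}
Let $p=f(S)$ with $\emptyset\ne S\ne[n]$, and switch the agents outside $S$ to $p$. The outcome stays
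$p$, so \eqref{eq:pull} gives $p\geq\frac p2-e$, that is, $p\geq-2e$. By reflection, $p\le2e$.

Now let $c_i=f([n]\setminus\{i\})$, and let $p$ be the outcome when $i$ reports $U$ and the others report
$h$. By \eqref{eq:pull}, $p>2e$. Switch the others to $p$, which leaves the outcome at $p$. By
Lemma~\ref{lem:coalition}, the ends of the menu of $i$ are now
\begin{equation}\label{eq:cut}
\med\big(f(\emptyset),p,c_i\big)=c_i\qquad\text{and}\qquad\med\big(f(\{i\}),p,f([n])\big)=p .
\end{equation}
The menu is $A\cap[c_i,p]$ by Lemma~\ref{lem:interval}. Agent $i$ obtains its maximum, and $-2e\le c_i$,
so it has only two points by Lemma~\ref{lem:top}. As $c_i\le2e<p$, the point $c_i$ is the maximum of $Z$,
and $p$ is the next point of $A$. By reflection, $f(\{i\})$ is the minimum of $Z$.
\end{proof}

We come to the main step. Start with one agent at $h$ and the rest at $-h$, and let the latter switch to
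$U$ one by one. The error bound forces the outcome to cross all of $Z$, whereas incentives allow it to
advance by at most $k$ points of $Z$ in the first $k$ switches.

\begin{lemma}\label{lem:count}
Assume \eqref{eq:assume}. Then $|Z|\le n-1$.
\end{lemma}

\begin{proof}
If $n=2$, then $c'=f(\{1\})=c$. So let $n\geq3$. For disjoint $S,T\subseteq[n-1]$ with $1\in S$, let
$f(S,T)$ be the outcome when $S$ reports $h$, $T$ reports $U$, and the rest report $-h$. By monotonicity,
$f(S)\le f(S,T)\le f(S\cup T)$, and hence $f(S,T)\in Z$.

First, we show that for such an $S$ and any $i\in[n-1]\setminus S$,
\begin{equation}\label{eq:three}
\big|A\cap[f(S),f(S\cup\{i\})]\big|\le3 .
\end{equation}
Let $p=f(S,\{i\})$. In the profile that defines $p$, switch the agents in $S$ to $p$. The outcome stays
$p$. By Lemma~\ref{lem:coalition} and $f(\{i\})=c'\le p$, the ends of the menu of $i$ become
\[
\med\big(f(\emptyset),p,f(S)\big)=f(S)\qquad\text{and}\qquad
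\med\big(f(\{i\}),p,f(S\cup\{i\})\big)=p .
\]
Lemmas~\ref{lem:interval} and~\ref{lem:top} give $|A\cap[f(S),p]|\le2$. If we instead switch the agents
outside $S\cup\{i\}$ to $p$, the outcome again stays $p$, and the ends become
\[
\med\big(f(S),p,c\big)=p\qquad\text{and}\qquad
\med\big(f(S\cup\{i\}),p,f([n])\big)=f(S\cup\{i\}) .
\]
The same lemmas give $|A\cap[p,f(S\cup\{i\})]|\le2$, and \eqref{eq:three} follows.

Applying \eqref{eq:three} along a chain of sets from $\{1\}$ to $[n-1]$ shows that $Z$ is finite. Let
$\rk z$ be the position of $z$ in the increasing order of $Z$, so that $\rk c'=1$ and $\rk c=|Z|$. Then
\eqref{eq:three} reads $\rk f(S\cup\{i\})\le\rk f(S)+2$.

Second, we show by induction on $|T|$, for all $S$ at once, that
\begin{equation}\label{eq:rank}
\rk f(S,T)\le\rk f(S)+|T| .
\end{equation}
This is trivial for $T=\emptyset$. Otherwise, pick $i\in T$ and let $T'=T\setminus\{i\}$. The menu of $i$
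is $Z\cap[f(S,T'),f(S\cup\{i\},T')]$. If $f(S,T)$ is its maximum, then the menu has at most two points by
Lemma~\ref{lem:top}, and
\[
\rk f(S,T)\le\rk f(S,T')+1\le\rk f(S)+|T| .
\]
If $f(S,T)$ is not its maximum, then
\[
\rk f(S,T)\le\rk f(S\cup\{i\},T')-1\le\rk f(S\cup\{i\})+|T|-2\le\rk f(S)+|T| .
\]

Finally, let $T=\{2,\dots,n-1\}$, and consider the menu of agent $n$ when agent $1$ reports $h$ and $T$
reports $U$. Its minimum is $f(\{1\},T)\in Z$. Its maximum is at most $w$, by monotonicity and
Lemma~\ref{lem:zone}, because agent $2$ reports $U$. If agent $n$ also reports $U$, the outcome exceeds
$2e$ by \eqref{eq:pull}. It is therefore $w$, and it is the maximum of her menu. So the menu has only two
points by Lemma~\ref{lem:top}, and it contains $c$ by Lemma~\ref{lem:interval}. Hence $f(\{1\},T)=c$,
and \eqref{eq:rank} gives $|Z|=\rk c\le1+(n-2)$.
\end{proof}

With so few points, $Z$ cannot come close to both ends of $[-2e,2e]$.

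\begin{lemma}\label{lem:spacing}
Assume \eqref{eq:assume}. Then $w\le3c+4e$. Moreover, $c\le(2-\theta)e$ or $c'\geq-(2-\theta)e$.
\end{lemma}

\begin{proof}
Let $u<u'$ be consecutive points of $A$ with $u\geq c'$. Let agent $1$ report $h$, and let the others
report a point $y\in[u,\frac{u+u'}2)$. By Lemma~\ref{lem:coalition}, the outcome is
$\med(c',u,f([n]))=u$. So \eqref{eq:pull} gives $u\geq\frac y2-e$. Letting $y$ tend to $\frac{u+u'}2$,
we obtain $u'\le3u+4e$. In particular, $w\le3c+4e$. The mirror image of this bound is
\begin{equation}\label{eq:third}
2e-u'\ \geq\ \tfrac13(2e-u)\qquad\text{for consecutive points $u<u'$ of $A$ with $u'\le c$.}
\end{equation}

By Lemma~\ref{lem:count}, we can list all the points of $Z$ as $c'=z_1\le\dots\le z_{n-1}=c$, repeating
some if necessary. Then $2e-z_{j+1}\geq\frac13(2e-z_j)$ for every $j$. This is \eqref{eq:third} if the
two terms differ, and it is trivial if they are equal.

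Suppose that the middle term of the list (for even $n$), or the sum of the two middle terms (for odd
$n$), is at most $0$. For even $n$, we get
\[
2e-c\geq3^{-(n-2)/2}(2e-z_{n/2})\geq\theta e .
\]
For odd $n$, let $j=\frac{n+1}2$. Then $3z_j\le z_{j-1}+4e\le4e-z_j$, so $z_j\le e$, and
\[
2e-c\geq3^{-(n-3)/2}(2e-z_j)\geq\theta e .
\]
If the middle term or sum is positive, the reflected argument gives $c'\geq-(2-\theta)e$.
\end{proof}

One more uncertain report now completes the proof.

\begin{theorem}\label{thm:lb}
For $n\geq2$ and $\delta\in(0,B]$, every deterministic minimax dominant mechanism has error at least
$\frac B4+e_n(\delta)$ for the maximum cost.
\end{theorem}

\begin{proof}
If $\delta>\delta_n$, restrict the mechanism to reports of length at most $\delta_n$. It remains minimax
dominant, its error does not increase, and $e_n(\delta_n)=e_n(\delta)$. So we may assume that
$\delta\le\delta_n$.

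If the theorem fails for $F$, then \eqref{eq:assume} holds for some $e$. By Lemma~\ref{lem:spacing},
after reflecting $F$ if necessary, we have $c\le(2-\theta)e$ and $w\le3c+4e$. Hence
$\frac{c+w}2\le2c+2e\le(6-2\theta)e$. By \eqref{eq:room}, $[a,a+\delta]$ is an admissible report for
every $a\in[c,\frac{c+w}2)$.

Let $p$ be the outcome when agent $1$ makes this report and the others report $h$. We claim that
$p\le w$. If not, switch the others to $p$. The outcome stays $p$, and as in \eqref{eq:cut} the menu of
agent $1$ becomes $A\cap[c,p]$. This contradicts Lemma~\ref{lem:top} with $s=c$ and $s'=w$.

By \eqref{eq:pull}, then, $w\geq p\geq\frac{2a+\delta}4-e$. Letting $a$ tend to $\frac{c+w}2$ yields
\[
\delta\ \le\ 3w-c+4e\ \le\ 8c+16e\ \le\ (32-8\theta)e ,
\]
which contradicts \eqref{eq:assume}.
\end{proof}

Theorems~\ref{thm:ub} and~\ref{thm:lb} together prove Theorem~\ref{thm:main}.

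\section{Conclusions}

We have found the exact error that deterministic minimax dominant mechanisms can achieve for the maximum
cost. The term $\frac{3\delta}8$ in the bound of Menon and Larson cannot be removed. For
$\delta\le\delta_n$ it can be divided by $12-3\theta_n$, a factor between $6$ and $12$, and by no more.
For larger $\delta$ the optimal error no longer depends on $\delta$.

Our bounds do not cover randomized mechanisms, whose optimal error with exact reports is $\frac B6$
\cite{GT17}. It would be interesting to know whether their optimal error under minimax dominance also
depends on the number of agents, and whether it too becomes constant in $\delta$ well before
$\delta=B$.

\appendix

\section{Additional claims}\label{app}

The revelation principle and the formula for $p_{opt}$ are due to Menon and Larson
\cite[Appendices B and E]{ML19}. Short proofs are included to keep the paper self-contained.

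\begin{claim}\label{clm:rev}
Suppose that a deterministic mechanism with arbitrary action spaces and outcome function $G$ has
strategies $s_1,\dots,s_n$ such that the action $s_i(K_i)$ minimizes the maximum regret of $K_i$ against
all actions of the others. Then the direct mechanism $F(\mathbf K)=G(s_1(K_1),\dots,s_n(K_n))$ is minimax
dominant. So is its restriction to reports of length at most $\delta'$, for any $\delta'\le\delta$.
\end{claim}

\begin{proof}
Fix $\mathbf K_{-i}$, and let $O$ be the set of outcomes that $i$ can reach with arbitrary actions
against the actions $s_j(K_j)$, $j\ne i$. For $p\in O$, an agent whose only candidate location is $p$ has
an action with zero regret. Hence $s_i(p)$ must yield $p$. Exact reports therefore already reach all of
$O$, and the menu of $i$ equals $O$ both in $F$ and in its restriction. Her best points are thus
unchanged.
\end{proof}

\begin{claim}\label{clm:opt}
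Equation~\eqref{eq:opt} holds for every profile $\mathbf K$ and every $p\in[-h,h]$.
\end{claim}

\begin{proof}
If the extreme true locations are $\ell\le\ell'$, then the maximum cost of $p$ is
$\frac{\ell'-\ell}2+|p-\frac{\ell+\ell'}2|$, so its regret is $|p-\frac{\ell+\ell'}2|$. Over
$K_1\times\dots\times K_n$, the quantity $\frac{\ell+\ell'}2$ has minimum $\frac{L_1+L_n}2$ and maximum
$\frac{R_1+R_n}2$. Therefore
\[
\maxRegret(p,\mathbf K)=|p-p_{opt}|+\frac{R_1+R_n-L_1-L_n}4 ,
\]
and the last term is $\OMV_{MC}(\mathbf K)$.
\end{proof}

\end{document}
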